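# Robust PCA with optimally compressed data

Claude

*Autonomous unpublished manuscript*

## Abstract

In robust principal component analysis with compressed data, each of $n$ sensors holds one row of an $n\times d$ matrix and can report only a short summary of it. The matrix is the sum of a low-rank background, at most $s$ outliers per row, and Gaussian noise of variance $\sigma^2$. Existing guarantees concern linear summaries. We determine the cost of compression when the summaries are arbitrary.

Without compression, almost all outliers can be located once their size exceeds $\lambda=\sigma\sqrt{2\log(d/s)}$. With $m$ linear measurements per sensor, this threshold becomes $\lambda\sqrt{d/m}$. With an arbitrary message of $B$ nats per sensor, we show that it is $\lambda+\pi\sigma\sqrt{2d/B}$. If the $B$ nats can be spent interactively, it is the maximum of these two terms. All constants are sharp, so a vanishing number of bits per entry can match the uncompressed data. We also find the minimax squared error for the two components, up to constants, when $n=O(d)$.

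The results are asymptotic. They assume an incoherent background whose rank is at most a small power of $\min\{n,d\}$, outliers in a small fraction of each row and column, and an entrywise bound on both components that lies well above the threshold. The budget must exceed $s$ and $1+d/n$ by factors depending on rank, incoherence and logarithms.

## 1 Introduction

Robust principal component analysis (RPCA) splits a data matrix $D\in\mathbb R^{n\times d}$ as
$$D\approx L+S,$$
where $L$ is a low-rank background and $S$ is a sparse matrix of outliers [2, 11]. Ha and Barber [13] studied this problem when only $Y=D\cdot C$ is available, for a compression matrix $C\in\mathbb R^{d\times m}$. Their first motivation is a network of $n$ sensors, each of which records one row but cannot transmit all of it. For a random $C$, noise level $\sigma$, $s$ outliers per row and $\|L\|_\infty\le\alpha$, the sparse component contributes
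$$\frac dm\,(\sigma^2+\alpha^2)\,sn\log(nd)$$
to their bound on the squared error. They read the factor $d/m$ as an amplification of the noise. In compressed sensing this effect is called noise folding [3]. Exact recovery in the noiseless model is studied in [16].

A sensor, however, is not obliged to compute a linear map. In this paper we ask how much accuracy is lost to the communication constraint itself, and how much to the choice of linear compression. Two features make the question delicate:

- A sensor cannot recognize its own outliers, since they may be far smaller than the background.
- The center can learn the background by pooling reports, but describing it to a sensor can cost as much as transmitting the row.

We answer the question by computing the smallest outlier size at which almost all outliers can be located, with their signs. For Gaussian noise, and under the incoherence, sparsity, budget and range conditions of Section 2, the thresholds are as follows.

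| Budget per sensor | Sharp threshold |
|---|---|
| $m$ linear measurements | $\sigma\sqrt{2\log(d/s)}\cdot\sqrt{d/m}$ |
| $B$ nats, one-way | $\sigma\sqrt{2\log(d/s)}+\pi\sigma\sqrt{2d/B}$ |
| $B$ nats, interactive | $\max\{\sigma\sqrt{2\log(d/s)},\ \pi\sigma\sqrt{2d/B}\}$ |

Every scheme therefore pays for the compression ratio. Linear schemes *multiply* this price by the price of searching for the outliers. The best one-way scheme *adds* the two prices, and the best interactive scheme pays only the *larger* one.

Several earlier results are close to ours.

- The uncompressed threshold is known [10], and the first row of the table is the analogue of results for sparse regression [18]. The last two rows are our main contribution.
- The order $\sqrt{d/B}$ appears in the communication lower bound of Bar-Yossef et al. [6] for the gap $\ell_\infty$ problem. We use their cut-and-paste argument.
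- Communication-constrained mean estimation is understood up to constants in many regimes [1, 5, 9]. For sparse means of product distributions, [1] shows that interaction turns a multiplicative logarithm into an additive one. In our problem this happens without interaction.
- Our scheme is a Wyner–Ziv code [21]. The Wyner–Ziv estimators of [17] control mean squared error, whereas locating outliers calls for control of every entry. We obtain that control from the cosine-squared density, which minimizes Fisher information on an interval [8] and underlies the "spherical cubes" of [14].

To our knowledge, neither the last two thresholds nor the minimax rate of Section 3.3 was previously known.

**Notation.** We write $M_{i*}$ for the $i$th row of $M$, viewed as a column vector. The Frobenius, elementwise maximum and spectral norms are $\|M\|_{\mathsf F}$, $\|M\|_\infty$ and $\|M\|$. The projection onto the column span of $M$ is $\mathcal P_M$. Logarithms are natural, so $B$ nats means $B/\log2$ bits. Limits are taken as $d\to\infty$, with the other parameters depending on $d$. We write $x\gg y$ for $y=o(x)$. Constants in $O(\cdot)$ and $\lesssim$ are universal, and $c_\epsilon>0$ depends only on $\epsilon$.

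## 2 Problem and method

Sensor $i$ observes row $i$ of
$$D=L^\star+S^\star+Z,\qquad Z_{ij}\overset{\rm iid}\sim N(0,\sigma^2).\tag{1}$$
The parameters $r,\mu,s,\alpha,\sigma$ are known. Define
$$\Lambda=\log(nd\alpha/\sigma),\qquad K=\mu r\Lambda,\qquad \lambda=\sigma\sqrt{2\log(d/s)},\qquad \Delta=\pi\sigma\sqrt{2d/B}.$$
Let $\mathcal M$ be the set of pairs $(L^\star,S^\star)$ with the following properties.

- The rank of $L^\star$ is at most $r$. Its left and right singular vectors $U,V$ satisfy $\|\mathcal P_U\mathbf e_i\|_2^2\le\mu r/n$ and $\|\mathcal P_V\mathbf e_j\|_2^2\le\mu r/d$ for all $i,j$.
- $S^\star$ has at most $s$ nonzero entries per row and at most $n/K^2$ per column.
- $\|L^\star\|_\infty\le\alpha$ and $\|S^\star\|_\infty\le\alpha$.

The positions and signs of the outliers are otherwise arbitrary, and so is the condition number of $L^\star$. We work under three conditions:
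$$\mu\ge4,\qquad \min\{n,d\}\gg K^7,\qquad 1\le s\le d/(6K^2),\qquad \alpha\ge K^2\sigma,\tag{A}$$
$$B\gg s\Lambda+K^6(1+d/n),\tag{B}$$
$$\alpha\ge K^2\sigma\sqrt{d/B}.\tag{C}$$
Condition (C) is used only for lower bounds. It says that the background can be large enough to hide an outlier from its sensor. For example, all three conditions hold if $\mu\ge4$ and $r$ are fixed, $n=d$, $\alpha/\sigma=d$, $s\le d^{0.9}$ and $B\gg s\log d+\log^6d$.

### 2.1 Models for the compression

All parties share randomness that is independent of the data. We consider three classes of schemes.

**Linear compression.** Sensor $i$ sends $C_i^\top D_{i*}$ with infinite precision. Here $m\le d$, and $C_i\in\mathbb R^{d\times m}$ is independent of the data. The model of [13] is the case $C_i=C$. For this class, (B) and (C) are read with $m$ in place of $B$.

**One-way compression.** Each sensor sends at most $B$ nats, computed in any way from its row.

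**Interactive compression.** The center exchanges bits with each sensor over a separate link, in any number of rounds. The earlier bits on a link determine who speaks next on it. At most $B$ nats cross each link, counting both directions.

### 2.2 The compression method

The sensors first spend $o(B)$ nats on randomly chosen entries. From these the center computes a pilot estimate $\widetilde L$ of the background (Lemma 1).

Each sensor then quantizes its vector $x\in\mathbb R^b$, which for now is the whole row. The center decodes using its own guess $\hat x$, the corresponding part of $\widetilde L$. For a width $a>0$ and $\beta\in(0,1/2]$, define the densities
$$f(w)=\frac2a\cos^2\Big(\frac{\pi w}a\Big)\mathbb 1_{|w|\le a/2},\qquad g(w)=\sum_{k\in\mathbb Z}\kappa(k)f(w-ka),$$
where $\kappa(0)=1-\beta$ and $\kappa(k)=\beta/(2|k|(|k|+1))$ for $k\ne0$.

Following Li and Anantharam [15], the codebook is a unit-rate Poisson process $\{(y_k,t_k)\}$ on $\mathbb R^b\times\mathbb R_+$. Each point carries an independent uniform label in $\{1,\dots,N\}$. Different sensors use independent codebooks.

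- The sensor selects the point minimizing $t_k/f^{\otimes b}(y_k-x)$ and sends its label.
- Among points with this label, the center selects the one minimizing $t_k/g^{\otimes b}(y_k-\hat x)$.

The decoded points form a matrix $\widetilde D$, and the center finds the outliers by thresholding $\widetilde D-\widetilde L$. The quantization error is bounded, so its maximum over a row carries no logarithmic factor. This is the source of the gain over linear compression.

## 3 Theoretical results

Section 3.1 gives a reconstruction guarantee for this method. Sections 3.2 and 3.3 apply it to the two estimation problems and give the lower bounds. Proofs are in the Supplementary Materials.

### 3.1 Reconstruction result

**Theorem 1.** *Fix $\epsilon\in(0,1]$. Assume (A), (B) and $B\le c_\epsilon d$. For all large $d$, there is a one-way scheme with budget $B$ such that, for every $(L^\star,S^\star)\in\mathcal M$, with probability at least $1-e^{-2\Lambda}$,*
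$$\widetilde D=D+W\qquad\text{and}\qquad\|\widetilde L-L^\star\|_\infty\lesssim\sigma/\sqrt\Lambda .$$
*Here $W$ is independent of $D$ and has i.i.d. mean-zero entries with $|W_{ij}|\le(1+\epsilon)\Delta/2$.*

### 3.2 Results for locating the outliers

Let $\mathcal M(\theta)\subset\mathcal M$ contain the pairs whose nonzero entries of $S^\star$ all have magnitude at least $\theta$. For a class of schemes, define
$$\mathcal R(\theta)=\inf_{\text{scheme},\,\widehat S}\ \sup_{\mathcal M(\theta)}\ \frac1{ns}\,\mathbb E\,\#\{(i,j):\operatorname{sign}\widehat S_{ij}\ne\operatorname{sign}S^\star_{ij}\},$$
where $\operatorname{sign}0=0$. The count includes missed outliers, false alarms and wrong signs.

**Definition 1.** The class has *sharp threshold* $\theta^*$ if, for every fixed $\epsilon\in(0,1)$,
$$\mathcal R((1+\epsilon)\theta^*)\to0\qquad\text{and}\qquad\liminf\mathcal R((1-\epsilon)\theta^*)\ge c_\epsilon .$$

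The following is our main result.

**Theorem 2.** *Assume (A), (B) and (C). The three classes of schemes have sharp thresholds*
$$\theta^*_{\rm linear}=\lambda\sqrt{d/m},\qquad \theta^*_{\text{one-way}}=\lambda+\Delta,\qquad \theta^*_{\rm interactive}=\max\{\lambda,\Delta\}.$$
*One round of feedback suffices to attain the interactive threshold.*

*Remark* 1. Under these conditions, linear compression matches the uncompressed threshold only if $m=(1-o(1))d$. One-way compression matches it exactly when $B\gg d/\log(d/s)$. Interactive compression matches it exactly when $B\ge(\pi^2-o(1))\,d/\log(d/s)$.

*Remark* 2. If $B=m=o(d)$, then $\theta^*_{\text{one-way}}/\theta^*_{\rm linear}\to0$. This is so even though the linear scheme sends $m$ exact real numbers and the other scheme sends $m$ nats.

The codebook search in Theorem 1 takes exponential time. However, matching the uncompressed threshold with a vanishing number of bits per entry does not require such a search.

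**Proposition 1.** *Assume (A), $\Lambda\le c_0\log d$ and $s\le d^{1-1/c_0}$ for a fixed $c_0$. Let $B=d\log\log d/\log d$. For each fixed $\epsilon>0$, there is a one-way scheme whose risk on $\mathcal M((1+\epsilon)\lambda)$ tends to zero, and whose encoding and decoding use polynomially many real-number operations in expectation.*

### 3.3 Results for the squared error

**Theorem 3.** *Assume (A), (B) and (C), and let $d$ be large. Write*
$$\mathrm{Err}=\sup_{\mathcal M}\ \mathbb E\big[\|\widehat L-L^\star\|_{\mathsf F}^2+\|\widehat S-S^\star\|_{\mathsf F}^2\big].$$
*There is a one-way scheme with*
$$\mathrm{Err}\lesssim\sigma^2\Big[\Big(1+\frac dB\Big)r(n+d)+ns\Big(\log\frac ds+\frac dB\Big)\Big].$$
*Every interactive scheme has*
$$\mathrm{Err}\gtrsim\sigma^2\Big[\Big(1+\frac dB\Big)rd+ns\Big(\log\frac ds+\frac dB\Big)\Big],$$
*so the two bounds match when $n=O(d)$. Every linear scheme has $\mathrm{Err}\gtrsim\sigma^2\frac dm\,ns\log\frac ds$.*

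*Remark* 3. The last bound shows that the product of $d/m$ and a logarithm in [13, Theorem 2] is forced by linearity. Our upper bound replaces this product by a sum, has no $\alpha^2$ term, and controls $L^\star$ itself. It does use incoherence and column sparsity, which [13] does not assume.

## 4 Discussion

We have separated the cost of a communication constraint in RPCA from the cost of linear compression. Under (A)–(C), no scheme escapes the term $\pi\sigma\sqrt{2d/B}$. With interaction, this term is the only obstruction beyond the uncompressed threshold.

Three questions remain open. First, can the thresholds be attained in polynomial time at every budget? Second, what happens when $nB\ll d$, so that the center cannot learn the background? Third, how far can the rank be increased? We have not tried to optimize the powers of $K$.

---

# Supplementary materials

## A Proofs of theorems

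Throughout, $d$ is sufficiently large. By (A), $\Lambda$, $K$ and $d/s$ all tend to infinity, so $\sigma=o(\lambda)$.

### A.1 Proof of Theorem 1

We use one lemma for each stage of the method.

**Lemma 1.** *Assume (A). There is a polynomial-time estimator $\widetilde L$ such that, for every pair in $\mathcal M$, with probability at least $1-e^{-3\Lambda}$,*
$$\|\widetilde L-L^\star\|_\infty\le\gamma\sigma,\qquad\gamma=O(\Lambda^{-1/2}).$$
*It reads $O(K^5(1+d/n))$ entries of each row, chosen independently of $D$, and uses $O(\Lambda)$ nats of each.*

**Lemma 2.** *Fix $x,\hat x\in\mathbb R^b$ and $0<\delta\le1/16$. The sensor's point in Section 2.2 is $x+W$ with $W\sim f^{\otimes b}$. The center selects a different point with probability at most $N^{-\delta}\prod_{j}\Psi(\pi|x_j-\hat x_j|/a)$, where, for a universal $c$,*
$$\Psi(v)^2=\big(1+(4\delta+c\delta^2)v^2\big)\big(1+\beta+c\beta^{-1/8}v^3\big).$$

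Let $\mathcal E$ be the event in Lemma 1. Suppose $R:=\sigma^2/a^2\in[1/d,1/2]$, and set $\beta=R^2$. Condition on $D$ and $\widetilde L$, and apply Lemma 2 to $b$ entries of row $i$, of which $s_0$ are outliers.

On $\mathcal E$, the $j$th argument of $\Psi$ is at most
$$v_j=\pi(|Z_{ij}|+|S^\star_{ij}|+\gamma\sigma)/a.$$
The $v_j$ are independent and $\Psi$ is increasing. If $S^\star_{ij}=0$, then $\mathbb Ev_j^2\le\pi^2R(1+\gamma)^2$ and $\mathbb Ev_j^3=O(R^{3/2})$. The Cauchy–Schwarz inequality then gives
$$\log\mathbb E\Psi(v_j)\le2\pi^2R\delta\,(1+O(\delta+\gamma))+O(R^{5/4}).$$
For an outlier, $\log\mathbb E\Psi(v_j)=O(\Lambda)$. Therefore
$$\mathbb P\{\mathcal E,\text{ decoding fails}\}\le\exp\Big\{-\delta\log N+2\pi^2bR\delta\,(1+O(\delta+\gamma))+O(bR^{5/4}+s_0\Lambda)\Big\}.\tag{2}$$

Take $b=d$ and $a=(1+\epsilon)\Delta$, so that $2\pi^2dR=B/(1+\epsilon)^2$. Let $N$ be the largest power of two with $\log N\le B/(1+\epsilon)$. The pilot costs $o(B)$ nats by (B), so the budget is respected.

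Choose $\delta$ small in terms of $\epsilon$, and then choose the upper bound on $B/d$ small in terms of both. Since $B\gg s\Lambda$, the right side of (2) is at most $e^{-c_\epsilon B}\le e^{-4\Lambda}$. A union bound over the $n\le e^\Lambda$ rows gives the stated probability. The conditional law of $W$ given $D$ is always the same product law, so $W$ is independent of $D$. ∎

### A.2 Proof of Theorem 2: upper bounds

If a row of $\widehat S$ has more than $2s$ nonzero entries, replacing it by zero reduces its number of sign errors. In both the upper and lower bounds, we therefore assume that each row has at most $2s$ nonzero entries. Each row then makes at most $3s$ errors, so for each row we may ignore an event of probability $o(1)$.

For the two classes with a budget in nats, we may also assume $B\le d/\sqrt{\log(d/s)}$. By (A), this value satisfies (B), and it already gives $\Delta=o(\lambda)$. Hence $B=o(d)$ and $\sigma=o(\Delta)$. Theorem 1 gives, uniformly over the entries,
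$$X:=\widetilde D-\widetilde L=S^\star+Z+W+o(\sigma),\qquad|W_{ij}|\le a/2.\tag{3}$$

**One-way compression.** Take $a=(1+\epsilon/2)\Delta$. Declare an outlier, with the sign of $X_{ij}$, if
$$|X_{ij}|>a/2+(1+\epsilon/2)\lambda.$$
A false alarm requires $|Z_{ij}|>(1+\epsilon/2)\lambda-o(\sigma)$, which has probability $o(s/d)$. An outlier of size at least $(1+\epsilon)(\lambda+\Delta)$ is misclassified only if $|Z_{ij}|\ge\epsilon\lambda/2-o(\sigma)$, which has probability $o(1)$.

**Interactive compression.** Apply Theorem 1 with budget $(1-c_\epsilon)B$ and width $a\le(1+\epsilon/4)\Delta$. The center flags the entries with $|X_{ij}|>a/2+\epsilon\Delta/4$.

An outlier of size at least $(1+\epsilon)\Delta$ is flagged with probability $1-o(1)$. A non-outlier is flagged with probability at most $2e^{-c_\epsilon d/B}$. By Markov's inequality, a given row has at most $k=s+B^2/d$ flags with probability $1-o(1)$. The center abandons any row with more.

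The center sends the list of flags to the sensor, which returns the corresponding $W_{ij}$ to precision $\sigma$. The cost is
$$O\big(k\log(ed/k)+k\log(d/B)\big)=O\big(s\Lambda+(B^2/d)\log(d/B)\big)=o(B).$$
The center now knows $S^\star_{ij}+Z_{ij}$ up to $O(\sigma)$ at every flagged entry, and it thresholds these values at $(1+\epsilon/2)\lambda$. As before, a false alarm has probability $o(s/d)$. An outlier of size at least $(1+\epsilon)\max\{\lambda,\Delta\}$ is misclassified with probability $o(1)$.

**Linear compression.** We estimate and then debias, as in [18]. Lemma 1 uses $o(m)$ coordinate measurements. Next take $m_1$ Gaussian measurements, where $s\Lambda\ll m_1\ll m$.

There are $e^{O(s\Lambda)}$ vectors $v$ that are $s$-sparse with entries in $\sigma\mathbb Z\cap[-\alpha,\alpha]$. One of them lies within $\sigma\sqrt s$ of $S^\star_{i*}$. By $\chi^2$ tail bounds and a union bound, with probability $1-o(1)$ the measurements give every norm $\|D_{i*}-\widetilde L_{i*}-v\|_2$ up to a factor $1+o(1)$. The minimizer $\tilde v$ of the measured norm therefore has a residual
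$$u=D_{i*}-\widetilde L_{i*}-\tilde v\qquad\text{with}\qquad\|u\|_2\le(1+o(1))\sigma\sqrt d.$$

The remaining $m_2=(1-o(1))m$ measurements reveal $Pu$, where $P$ is a uniformly random projection of rank $m_2$. Write
$$\tfrac d{m_2}Pu=\chi u+\nu w,\qquad\chi=\frac{d\,\|Pu\|_2^2}{m_2\|u\|_2^2},\qquad\nu^2=\|u\|_2^2\Big(\frac d{m_2}\chi-\chi^2\Big).$$
Given $\chi$ and all earlier variables, $w$ is uniform on the unit sphere of $u^\perp$. Hence $\mathbb Ee^{tw_j}\le e^{t^2/(2(d-1))}$. Also, $\chi$ has mean one and variance at most $2/m_2$. So with probability $1-o(1)$,
$$|\chi-1|\,\|u\|_2=o(\theta^*_{\rm linear})\qquad\text{and}\qquad\sigma^2+\frac{\nu^2}{d-1}\le(1+o(1))\,\sigma^2\frac dm .$$

On this event, coordinate $j$ of $\tilde v+\frac d{m_2}Pu$ equals $S^\star_{ij}+Z_{ij}+\nu w_j+o(\theta^*_{\rm linear})$. Apply Chernoff's bound, integrating first over $w$ and then over $Z_{ij}$. The probability that the event holds and $|Z_{ij}+\nu w_j|>t$ is at most
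$$2\exp\{-(1-o(1))\,mt^2/(2d\sigma^2)\}.$$
Thresholding at $(1+\epsilon/2)\theta^*_{\rm linear}$ again gives false-alarm probability $o(s/d)$ and misclassification probability $o(1)$. ∎

### A.3 Proof of Theorem 2: lower bounds

**Reduction to one coordinate.** Let $\theta=(1-\epsilon)\theta^*$ and $\tau=\alpha/K$. By (A) and (C), both $\sigma$ and $\theta$ are $o(\tau)$. We use the following prior.

- All rows of $L^\star$ equal one vector $\ell\sim N(\frac34\alpha\mathbf 1,\tau^2\mathbf I_d)$, whose density we call $\varphi$.
- The rows of $S^\star$ are independent. Each has $s-1$ or $s$ nonzero entries, with probability $1/2$ each. The support is uniform, and the values are $\pm\theta$ with uniform signs.

With probability $1-o(1)$, all entries of $\ell$ lie in $[\alpha/2,\alpha]$, which gives incoherence with $\mu=4$. By Chernoff's bound, a given column has more than $n/K^2$ outliers with probability at most $2^{-n/K^2}$. The prior thus gives mass $1-o(1)$ to $\mathcal M(\theta)$. It suffices to show that each row makes at least $c_\epsilon s$ errors in expectation.

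Fix a row $i$. Condition on all randomness of the scheme, and on the noise and outliers of the other rows. Reveal $\ell$ to the center, which can then simulate every other sensor.

Fix a possible row $S^0$ with $s-1$ nonzero entries. Let $\mathbb P_0$ and $\mathbb P_{j,\pm}$ be the laws when $S^\star_{i*}$ equals $S^0$ and $S^0\pm\theta\mathbf e_j$, respectively. For $j\notin\operatorname{supp}S^0$, the prior probability of $S^0\pm\theta\mathbf e_j$ is $\eta$ times that of $S^0$, where
$$\eta=\frac s{2(d-s+1)}\in\Big[\frac s{2d},\frac sd\Big].$$
Define
$$\mathrm{err}_j=\mathbb P_0\{\widehat S_{ij}\ne0\}+\eta\,\mathbb P_{j,+}\{\widehat S_{ij}\le0\}+\eta\,\mathbb P_{j,-}\{\widehat S_{ij}\ge0\}.$$
The expected number of errors is at least half the average over $S^0$ of $\sum_{j\notin\operatorname{supp}S^0}\mathrm{err}_j$. Indeed, this sum counts each combination of a row value and a coordinate at most once. Since $s=o(d)$, it remains to prove that, for each $S^0$,
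$$\mathrm{err}_j\ge c_\epsilon\eta\quad\text{for at least }\epsilon d/2\text{ indices }j.\tag{4}$$

We use two elementary facts. First, $\mathrm{err}_j\ge\int\min\{d\mathbb P_0,\eta\,d\mathbb P_{j,+}\}$, where the laws are those of the center's observations. Second, among $d$ nonnegative numbers, at least $\epsilon d/2$ are at most $1+\epsilon$ times their average.

**Linear compression.** Given $\ell$, testing $\mathbb P_0$ against $\mathbb P_{j,+}$ amounts to testing $N(0,1)$ against $N(u_j,1)$, where $u_j=\theta\|\mathcal P_{C_i}\mathbf e_j\|_2/\sigma$. Since $\sum_j\|\mathcal P_{C_i}\mathbf e_j\|_2^2\le m$, at least $\epsilon d/2$ indices satisfy $u_j^2\le2\log(d/s)$.

For these indices, the likelihood ratio is at most $e^{u_j^2/2}\le1/\eta$ with $\mathbb P_{j,+}$-probability at least $1/2$. Thus $\mathrm{err}_j\ge\eta/2$, which proves (4). The case $C_i=\mathbf I_d$ proves (4) at $\theta=(1-\epsilon)\lambda$ for every kind of scheme.

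The remaining two bounds rest on the next lemma, which is the source of the constant $\pi$.

**Lemma 3.** *Let $p(u,y)$ be a probability density on $\mathbb R\times\mathcal Y$ that is positive and continuously differentiable in $u$. Let $J=\iint(\partial_up)^2/p$. If $h>0$ and $h^2J\le4\pi^2(1-\epsilon)$, then*
$$\iint\min\{p(u,y),\,p(u+h,y)\}\ge\epsilon^3/160 .$$

**One-way compression.** Let $z\sim N(0,\sigma^2\mathbf I_d)$, let $A$ be a set of positive measure, and put $q(\ell)=\mathbb P\{\ell+z\in A\}$. Then $\sigma^2\nabla\log q(\ell)=\mathbb E[z\mid\ell+z\in A]$. A change of measure and Jensen's inequality give
$$q(\ell+u)\ge q(\ell)\exp\big\{\langle u,\nabla\log q(\ell)\rangle-\|u\|_2^2/(2\sigma^2)\big\}.\tag{5}$$
Taking $u=\sigma^2\nabla\log q(\ell)$ and using $q\le1$, we obtain
$$\|\nabla\log q(\ell)\|_2^2\le2\sigma^{-2}\log(1/q(\ell)).\tag{6}$$

Let $q_\omega(\ell)$ be the $\mathbb P_0$-probability of message $\omega$ given $\ell$, discarding messages of probability zero. Define
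$$I_j=\sum_\omega\int\varphi\,q_\omega\,(\partial_j\log q_\omega)^2.$$
The message has entropy at most $B$, so (6) gives $\sum_jI_j\le2B/\sigma^2=4\pi^2d/\Delta^2$. Bounds of this type appear in [5]. Fix one of the $\epsilon d/2$ indices with $I_j\le4\pi^2(1+\epsilon)/\Delta^2$.

Split $\theta=h+h'$, where $h=(1-\epsilon)\Delta$ and $h'=(1-\epsilon)\lambda$. The density $\varphi(\ell)q_\omega(\ell)$ has Fisher information $J=\tau^{-2}+I_j$ in direction $j$. The cross term vanishes because $\sum_\omega\partial_jq_\omega=0$. Hence
$$h^2J\le o(1)+4\pi^2(1-\epsilon)(1-\epsilon^2),$$
and Lemma 3 applies. In its conclusion, translate $\ell$ by $h'\mathbf e_j$ and replace the two translates of $\varphi$ by $\varphi$. This changes the integral by $O(\theta/\tau)=o(1)$, so
$$\sum_\omega\int\varphi(\ell)\min\{q_\omega(\ell+h'\mathbf e_j),\,q_\omega(\ell+\theta\mathbf e_j)\}\,d\ell\ge\epsilon^3/160-o(1).\tag{7}$$

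Let $\mathcal G$ be the set of $(\ell,\omega)$ with $|\partial_j\log q_\omega(\ell+h'\mathbf e_j)|\le M/\sigma$, where $M^2=320/\epsilon^3$. This score is a conditional expectation of $z_j/\sigma^2$, so its second moment is at most $\sigma^{-2}$. The complement of $\mathcal G$ therefore contributes at most $M^{-2}$ to (7).

On $\mathcal G$, inequality (5) gives
$$q_\omega(\ell)\ge q_\omega(\ell+h'\mathbf e_j)\,e^{-Mh'/\sigma}\,(s/d)^{(1-\epsilon)^2}\ge\eta\,q_\omega(\ell+h'\mathbf e_j),$$
because $h'/\sigma=o(\log(d/s))$. Consequently,
$$\mathrm{err}_j\ge\sum_\omega\int\varphi(\ell)\min\{q_\omega(\ell),\,\eta\,q_\omega(\ell+\theta\mathbf e_j)\}\,d\ell\ge\eta\,(\epsilon^3/320-o(1)).$$
This proves (4).

**Interactive compression.** The case $\lambda\ge\Delta$ was covered above, so let $\theta=(1-\epsilon)\Delta$. Have the center append the signs of $\widehat S_{i*}$ to its conversation with sensor $i$. The resulting transcript $\Pi$ has at most $B'=B+O(s\log d)=(1+o(1))B$ nats.

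We measure Fisher information at a point between the two parties' inputs. Let $(\xi_t)$ be the stationary Ornstein–Uhlenbeck process in $\mathbb R^d$ with $\operatorname{Cov}(\xi_t,\xi_{t'})=e^{-|t-t'|}\mathbf I_d$, and let $\mathsf P_t$ be its semigroup. Define $T$ by $e^{2T}=1+\sigma^2/\tau^2$. We can then represent
$$\ell=\tfrac34\alpha\mathbf 1+\tau\xi_0,\qquad\ell+Z_{i*}=\tfrac34\alpha\mathbf 1+\tau e^T\xi_T.$$

The inputs that produce a given transcript form a rectangle. Thus, under $\mathbb P_0$, we have $\mathbb 1_{\Pi=\omega}=F_\omega(\xi_T)G_\omega(\xi_0)$ for indicator functions $F_\omega,G_\omega$. Discard transcripts of probability zero. For $0<t<T$, put $F_{\omega,t}=\mathsf P_{T-t}F_\omega$ and $G_{\omega,t}=\mathsf P_tG_\omega$. These functions are smooth and positive. The Markov property and reversibility give
$$q_{\omega,t}(v):=\mathbb P_0\{\Pi=\omega\mid\xi_t=v\}=F_{\omega,t}(v)\,G_{\omega,t}(v).$$

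**Lemma 4.** *Let $\phi$ be the standard Gaussian density on $\mathbb R^d$, and let $I_j(t)=\sum_\omega\int\phi\,(\partial_jq_{\omega,t})^2/q_{\omega,t}$. Then, with $H$ denoting entropy,*
$$\int_0^T\sum_jI_j(t)\,dt=H(\Pi\mid\xi_0)+H(\Pi\mid\xi_T)\le B'.$$

Choose $t$ with $\sum_jI_j(t)\le B'/T$. Then choose any of the $\epsilon d/2$ indices with $I_j(t)\le(1+\epsilon)B'/(dT)$. Put $h=\theta e^{-t}/\tau$. Since $T=(1+o(1))\sigma^2/(2\tau^2)$,
$$h^2(1+I_j(t))\le o(1)+4\pi^2(1-\epsilon)(1-\epsilon^2).$$
Lemma 3 therefore applies to the density $\phi(v)q_{\omega,t}(v)$.

Write $v'=v+h\mathbf e_j$. Moving the argument of $F_{\omega,t}$ by $h\mathbf e_j$ corresponds to moving the sensor's data by $\tau e^th\,\mathbf e_j=\theta\mathbf e_j$. Hence
$$P_+(\omega):=\mathbb P_{j,+}\{\Pi=\omega\}=\int\phi(v)F_{\omega,t}(v')G_{\omega,t}(v)\,dv,$$
$$P_-(\omega):=\mathbb P_{j,-}\{\Pi=\omega\}=\int\phi(v')F_{\omega,t}(v)G_{\omega,t}(v')\,dv.$$
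Bound the minimum in Lemma 3 by the geometric mean, regroup the factors as in [6], and apply Cauchy–Schwarz:
$$\frac{\epsilon^3}{160}\le\sum_\omega\int\sqrt{\phi(v)q_{\omega,t}(v)\,\phi(v')q_{\omega,t}(v')}\,dv\le\sum_\omega\sqrt{P_+(\omega)P_-(\omega)} .$$
The sign of $\widehat S_{ij}$ is a function of $\Pi$, so
$$\mathrm{err}_j\ge\eta\sum_\omega\min\{P_+,P_-\}\ge\frac\eta2\Big(\sum_\omega\sqrt{P_+P_-}\Big)^2\ge c_\epsilon\eta.$$
This proves (4). ∎

### A.4 Proof of Theorem 3

**Upper bound.** Apply Theorem 1 with $\epsilon=1$ and budget $\min\{B,cd\}$, for a small universal $c$. The width satisfies $a^2\lesssim\sigma^2(1+d/B)$. With $X$ as in (3), let
$$\widehat S_{ij}=X_{ij}\,\mathbb 1\{|X_{ij}|>a/2+\sigma+2\lambda\},$$
and let $\widehat L$ be a best rank-$r$ approximation of $\widetilde D-\widehat S$. At the end, clip both estimates to $[-\alpha,\alpha]$. Clipping cannot increase the error, and it limits the contribution of the failure event to $8nd\alpha^2e^{-2\Lambda}=o(\sigma^2)$.

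Outside the failure event, an outlier is estimated with error at most $|Z_{ij}|+a+2\sigma+2\lambda$. Any other entry has error at most $(|Z_{ij}|+a/2+\sigma)\mathbb 1\{|Z_{ij}|>2\lambda\}$. By Cauchy–Schwarz, this last quantity has second moment $O((a^2+\sigma^2)(s/d)^2)$. The expected squared error of $\widehat S$ is therefore $O(ns(a^2+\lambda^2))$.

By optimality of $\widehat L$,
$$\|\widehat L-L^\star\|_{\mathsf F}^2\le2\langle Z+W+S^\star-\widehat S,\ \widehat L-L^\star\rangle.$$
Since $\widehat L-L^\star$ has rank at most $2r$, it follows that
$$\|\widehat L-L^\star\|_{\mathsf F}\le2\sqrt{2r}\,\|Z+W\|+2\|\widehat S-S^\star\|_{\mathsf F}.$$
The entries of $Z+W$ are independent, centered and subgaussian, so $\mathbb E\|Z+W\|^2\lesssim(\sigma^2+a^2)(n+d)$. This proves the upper bound.

**Lower bound for the sparse component.** Set to zero all entries of $\widehat S$ of magnitude at most $\theta/2$. On $\mathcal M(\theta)$, each resulting sign error forces a squared error of at least $\theta^2/4$ in the original estimate. Theorem 2 with $\theta=\theta^*/2$ gives $\mathrm{Err}\gtrsim ns(\theta^*)^2$. This yields the sparse terms in both stated lower bounds.

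**Lower bound for the low-rank component.** We follow the method of [5]. Let $S^\star=0$ and $\tau=\alpha/K$. Divide the rows into $r$ groups of sizes $n_k\ge n/(2r)$, and the columns into $r$ groups $J_k$ of size at least $d/(2r)$. Every row of $L^\star$ in group $k$ equals
$$\ell^{(k)}=\tfrac\alpha2\mathbf 1_{J_k}+\tau\,\Xi_{k*},$$
where $\Xi\in\mathbb R^{r\times d}$ has independent standard Gaussian entries.

With probability at least $1-e^{-6\Lambda}$, we have $\|\Xi\|_\infty\le4\sqrt\Lambda$ and $\|\Xi\|\le3\sqrt d$. The matrix with rows $\ell^{(k)}$ then has column norms at most $(1+o(1))\alpha/2$, and its $r$th singular value is at least $(1-o(1))\frac\alpha2\sqrt{d/(2r)}$. Hence $\|\mathcal P_V\mathbf e_j\|_2^2\le(2+o(1))r/d$. Also $\|\mathcal P_U\mathbf e_i\|_2^2\le2r/n$, so $(L^\star,0)\in\mathcal M$. For an estimator clipped to $[-\alpha,\alpha]$, the complementary event contributes $O(nd\alpha^2e^{-3\Lambda})=o(\sigma^2)$ to the Bayes risk.

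Fix the randomness of the scheme, and let $\Pi$ be the transcript of all links. For arbitrary row means $v_1,\dots,v_n$,
$$\mathbb P\{\Pi=\omega\}=\prod_iq_{i,\omega}(v_i),$$
where each factor is the Gaussian probability of a set. These products sum to one identically. Differentiating this identity in two different rows shows that their scores are uncorrelated.

By (6), the Fisher information of row $i$ has trace at most
$$2\sigma^{-2}\,\mathbb E\log(1/q_{i,\Pi}(v_i))=2\sigma^{-2}H(\Pi\mid\text{other rows})\le2B/\sigma^2.$$
It is also at most $d/\sigma^2$, the value for the uncompressed row. The trace of the information about $\ell^{(k)}$ is thus at most $n_k\min\{2B,d\}/\sigma^2$. For a row $i$ in group $k$, the van Trees inequality [12] gives
$$\mathbb E\|\widehat L_{i*}-\ell^{(k)}\|_2^2\ge\frac{d^2}{n_k\min\{2B,d\}/\sigma^2+d/\tau^2}\gtrsim\frac{\sigma^2d\,(1+d/B)}{n_k}.$$
The last step uses (A) and (C). Summing over the rows completes the proof. ∎

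### A.5 Proof of Proposition 1

In this proof, constants may depend on $c_0$. Condition (B) holds and $\Delta=o(\lambda)$. Take $a=2\Delta$. Divide each row into blocks of length $b\in[c_1\log d,\,2c_1\log d]$, and quantize each block separately with $\log N=bB/(2d)+O(1)$. By (2), for a large constant $c_1$, a block without outliers fails with probability at most $(\log d)^{-4}$.

We make three changes to obtain a finite codebook.

1. Keep only points with $t_k\le b(2/a)^b$. The sensor's minimum ratio is standard exponential and $f\le2/a$, so its point is kept with probability at least $1-e^{-b}$.
2. Let the center search only the window $\hat x+[-a,a]^b$. This window contains the sensor's whole search cube when $\|x-\hat x\|_\infty\le a/2$. On $\mathcal E$, that condition fails in a block without outliers with probability $o((\log d)^{-4})$.
3. Generate the codebook on one cube of side $3a$ and extend it periodically. Its law inside the window is unchanged.

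Removing competitors can only help the decoder. The codebook now has expected size $b6^b$, which is polynomial in $d$. A sensor that finds no point uses $x$ itself.

On $\mathcal E$, the expected number of entries of a row that lie in failed blocks is $O(d/\log^4d+s\log d)$. With probability $1-o(1)$, this number is at most $k=\lceil d/\log^3d\rceil$.

The sensor rounds its selected points to $\sigma\mathbb Z$. It sends $2k$ Reed–Solomon check symbols for the resulting vector, over a prime field of size $d^{O(1)}$ large enough to represent the range $[-4\alpha,4\alpha]$. The vector lies in this range with probability $1-o(1)$. The check symbols cost $O(d/\log^2d)=o(B)$ nats and allow the center to correct $k$ errors in polynomial time.

Thus each row satisfies (3), up to an additional error $\sigma$, with probability $1-o(1)$. The one-way thresholding argument of Section A.2 now applies. ∎

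## B Proofs of lemmas

### B.1 Proof of Lemma 1 (entrywise pilot estimate)

We shrink an entrywise error bound in rounds, as is done in [19] for fully observed data. Write $L=L^\star$.

**Sampling.** There are $\lceil\Lambda\rceil$ rounds, each with $\lceil20\Lambda\rceil$ trials, and each trial uses three sample sets. Each set includes each entry independently with probability
$$p=r\Lambda K^2/\min\{n,d\}.$$
By Chernoff's bound, with probability at least $1-e^{-4\Lambda}$, the union of all sets occupies a fraction $O(K^5/\min\{n,d\})=o(K^{-2})$ of every row and column. The procedure gives up if this fails.

Sampled entries are clipped to $[-2\alpha,2\alpha]$ and rounded to precision $\sigma/K$. This gives values $\bar D_{ij}$ that take $O(\Lambda)$ nats each. We process the sets in order, and call an entry *fresh* if it belongs to no earlier set. Given the past, the noise at fresh entries is still independent Gaussian.

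**One sample set.** Suppose a round starts from $L^0$ with $\|L^0-L\|_\infty\le\zeta$. Put $T=\zeta+3\sigma\sqrt\Lambda$, and let $\operatorname{clip}_T$ denote clipping to $[-T,T]$. For a sample set $\Omega$, define
$$M_{ij}=L^0_{ij}+p^{-1}\,\mathbb 1\{(i,j)\in\Omega\text{ is fresh}\}\,\operatorname{clip}_T(\bar D_{ij}-L^0_{ij}),\qquad E=M-L.$$
Expectations below are conditional on a past that obeys the sampling bound.

At a fresh entry without an outlier, no clipping occurs when $|Z_{ij}|\le2\sigma\sqrt\Lambda$. By symmetry of the noise,
$$|\mathbb EE_{ij}|\le\sigma/K+4Te^{-2\Lambda}\le T/K.$$
The other entries make up a fraction at most $2/K^2$ of each row and column, and they satisfy $|\mathbb EE_{ij}|\le2T$. Hence the rows of $\mathbb EE$ have norm at most $3T\sqrt d/K$, and its columns have norm at most $3T\sqrt n/K$.

The entries of $E-\mathbb EE$ are independent, bounded by $2T/p$, and have variance at most $T^2/p$. The matrix Bernstein inequality [20] gives
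$$\mathbb E\|E-\mathbb EE\|\lesssim T\sqrt{\max\{n,d\}\Lambda/p}+T\Lambda/p\lesssim T\sqrt{nd}/K.$$
If $\widehat V$ is determined by the past and has at most $r$ orthonormal columns, then
$$\mathbb E\|\widehat V^\top(E-\mathbb EE)_{i*}\|_2^2\le rT^2/p\le T^2\min\{n,d\}/K^2.$$
The same bound holds for columns.

**One trial.** Let $M^{(0)},M^{(1)},M^{(2)}$ come from the trial's three sets, with errors $E^{(0)},E^{(1)},E^{(2)}$. Put $\delta=cT/K$ for a large universal $c$. Let $A=\widehat U\widehat\Sigma\widehat V^\top$ retain the singular values of $M^{(0)}$ that exceed $\delta\sqrt{nd}$. The trial outputs $M^{(1)}A^+M^{(2)}$, where $A^+$ is the pseudoinverse.

Fix $(i,j)$. By three successive uses of Markov's inequality, with conditional probability at least $0.9$,
$$\|E^{(0)}\|\le\delta\sqrt{nd},\qquad\|\widehat V^\top E^{(1)}_{i*}\|_2\le\delta\sqrt d,\qquad\|\widehat U^\top E^{(2)}\mathbf e_j\|_2\le\delta\sqrt n.\tag{8}$$
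For this accounting, a trial also counts as a success if the sampling bound has been violated. The first inequality in (8) implies
$$\operatorname{rank}A\le r,\qquad\|A-L\|\le2\delta\sqrt{nd},\qquad\|A^+\|\le1/(\delta\sqrt{nd}).$$

Let $x=\mathcal P_U\mathbf e_i$ and $y=\mathcal P_V\mathbf e_j$, so that $\mathbf e_i^\top L=x^\top L$ and $L\mathbf e_j=Ly$. Write
$$\mathbf e_i^\top M^{(1)}=x^\top A+u^\top,\qquad M^{(2)}\mathbf e_j=Ay+v.$$
Incoherence and (8) give $\|\widehat V^\top u\|_2\le3\delta\sqrt{\mu rd}$ and $\|\widehat U^\top v\|_2\le3\delta\sqrt{\mu rn}$. Expanding the product,
$$(M^{(1)}A^+M^{(2)})_{ij}-L_{ij}=x^\top(A-L)y+x^\top\widehat U\widehat U^\top v+u^\top\widehat V\widehat V^\top y+u^\top A^+v .$$
The four terms are at most $2$, $3$, $3$ and $9$ times $\mu r\delta$ in magnitude.

**Combining the trials.** Each round outputs the entrywise median of its trials. By the Azuma–Hoeffding inequality, a strict majority of the trials succeed at $(i,j)$, except with probability at most $e^{-6\Lambda}$. A union bound covers all entries and rounds. The error bound for the next round is therefore
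$$17\mu r\delta=\frac{17c}\Lambda\big(\zeta+3\sigma\sqrt\Lambda\big)\le\frac\zeta e+O\Big(\frac\sigma{\sqrt\Lambda}\Big).$$
Start from $L^0=0$ and $\zeta=\alpha$. After $\lceil\Lambda\rceil$ rounds the error is $O(\sigma/\sqrt\Lambda)$. ∎

### B.2 Proof of Lemma 2 (quantization with side information)

**Decoding error.** This step is the Poisson matching argument of [15]. By the mapping theorem, the selected point $(y,t)$ satisfies $W=y-x\sim f^{\otimes b}$, and $E=t/f^{\otimes b}(W)$ is an independent standard exponential variable. Given these, the remaining points form a Poisson process restricted to $\{t'>Ef^{\otimes b}(y'-x)\}$.

The expected number of remaining points that have the same label and are preferred by the center is at most $t/(Ng^{\otimes b}(y-\hat x))$. Average over $E$, and use $\min\{1,z\}\le z^\delta$. The failure probability is at most
$$N^{-\delta}\prod_j\mathbb E\Big[\Big(\frac{f(W_j)}{g(W_j+x_j-\hat x_j)}\Big)^\delta\Big].$$

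Rescale so that $a=\pi$, and consider one coordinate with shift $v$. Let $k$ be the integer nearest to $(W+v)/\pi$, and let $p=4\delta\le1/4$. By Cauchy–Schwarz, the square of the corresponding factor is at most $M(v)\,\mathbb E\kappa(k)^{-2\delta}$, where
$$M(v)=\mathbb E\Big|\frac{\cos W}{\cos(W+v)}\Big|^p=\frac2\pi\int_{-\pi/2}^{\pi/2}\frac{|\cos(w-v)|^{2+p}}{|\cos w|^p}\,dw.$$

**The periodic factor.** The function $M$ is even and twice continuously differentiable, with $M(0)=1$. Since $\mathbb E[\cos^2(W+v)/\cos^2W]=1$, Jensen's inequality gives $M\ge1$. Differentiating twice,
$$M''(v)=(2+p)\big[2(1+p)A(v)-(2+p)M(v)\big],\qquad A(v)=\frac1\pi\int_{-\pi/2}^{\pi/2}e^{pY}\,dw,$$
where $Y=\log|\cos(w-v)|-\log|\cos w|$.

By periodicity, $Y$ integrates to zero. Its magnitude is at most the larger of the magnitudes of the two logarithms, so $\int Y^2e^{|Y|/4}$ is bounded uniformly in $v$. Hence $A(v)\le1+O(p^2)$ and $M''\le2p+O(p^2)$. It follows that
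$$M(v)\le1+(4\delta+O(\delta^2))v^2.$$

**The integer factor.** The density $f$ vanishes quadratically at its endpoints, so $\mathbb P\{k\ne0\}\lesssim\min\{|v|^3,1\}$. Also $|k|\le1+|v|$, which gives $\kappa(k)^{-2\delta}\lesssim\beta^{-1/8}(1+|v|)^{1/4}$. Finally, $\kappa(0)^{-2\delta}\le1+\beta$. Together these give
$$\mathbb E\kappa(k)^{-2\delta}\le1+\beta+O(\beta^{-1/8}|v|^3).\qquad∎$$

### B.3 Proof of Lemma 3 (overlap of shifted densities)

Fix $y$. Let $\psi(u)=\sqrt{p(u,y)}$, let $\rho(u)=\min\{\psi(u),\psi(u+h)\}$, and let $\delta=\epsilon/8$. Norms in this proof are $L^2$ norms.

Starting from any $u_0$, we construct points at which $\psi$ is small. Given $u_k$, choose $u\in[u_k+\delta h,\,u_k+2\delta h]$ at which $\rho^2$ is at most its average over this interval. Let $u_{k+1}$ be whichever of $u$ and $u+h$ has the smaller value of $\psi$. The gaps between consecutive points lie between $\delta h$ and $\bar h:=(1+2\delta)h$. The averaging intervals therefore have disjoint interiors, and
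$$\sum_{k\ge1}\psi(u_k)^2\le\frac{\|\rho\|^2}{\delta h}.$$

Let $\psi_0$ be the piecewise linear interpolant of $\psi$ at these points. On each gap, $\psi-\psi_0$ vanishes at both ends, and $\psi_0'$ is the mean of $\psi'$. Wirtinger's inequality and convexity give, on $[u_0,\infty)$,
$$\|\psi-\psi_0\|\le\frac{\bar h}\pi\|\psi'\|,\qquad\|\psi_0\|^2\le\bar h\sum_{k\ge0}\psi(u_k)^2.$$
Let $u_0\to-\infty$ along a sequence with $\psi(u_0)\to0$. We obtain
$$\|\psi\|\le\frac{\bar h}\pi\|\psi'\|+\sqrt{\frac{1+2\delta}\delta}\,\|\rho\|.$$

Now take the $L^2$ norm in $y$. Write $\mathrm{Ov}$ for the overlap in the statement, and note that $\iint(\partial_u\psi)^2=J/4$. Then
$$1\le(1+\epsilon/4)\sqrt{1-\epsilon}+\sqrt{10\,\mathrm{Ov}/\epsilon}\le1-\epsilon/4+\sqrt{10\,\mathrm{Ov}/\epsilon}.$$
Hence $\mathrm{Ov}\ge\epsilon^3/160$. ∎

### B.4 Proof of Lemma 4 (information along the interpolation)

For bounded $F\ge0$, we use the standard semigroup identity [4]
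$$\mathsf P_T(F\log F)-\mathsf P_TF\,\log\mathsf P_TF=\int_0^T\mathsf P_t\Big(\frac{\|\nabla\mathsf P_{T-t}F\|_2^2}{\mathsf P_{T-t}F}\Big)\,dt.$$
It follows by differentiating $\mathsf P_t(\mathsf P_{T-t}F\,\log\mathsf P_{T-t}F)$ in $t$. One first does this for $F$ plus a positive constant, and then lets the constant decrease to zero.

Take $F=F_\omega$, so that $F\log F=0$. Multiply by $G_\omega\phi$, integrate, and sum over $\omega$. Since $\mathbb P_0\{\Pi=\omega\mid\xi_0\}=G_\omega(\xi_0)\,\mathsf P_TF_\omega(\xi_0)$ and $\mathsf P_t$ is self-adjoint,
$$H(\Pi\mid\xi_0)=\int_0^T\sum_\omega\int\phi\,q_{\omega,t}\,\|\nabla\log F_{\omega,t}\|_2^2\,dv\,dt.$$
By time reversal, $H(\Pi\mid\xi_T)$ equals the same expression with $G_{\omega,t}$ in place of $F_{\omega,t}$.

Expand $\|\nabla\log q_{\omega,t}\|_2^2=\|\nabla\log F_{\omega,t}+\nabla\log G_{\omega,t}\|_2^2$ in the definition of $\sum_jI_j(t)$. This produces the two integrands above and the cross term
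$$2\phi\sum_\omega\langle\nabla F_{\omega,t},\nabla G_{\omega,t}\rangle.$$
The rectangles partition all pairs of inputs, so $\sum_\omega F_{\omega,t}(v)G_{\omega,t}(v')=1$ for all $v$ and $v'$. Differentiating once in each variable shows that the cross term vanishes. This proves the equality.

The inequality is the usual bound on internal information cost [7]. Pad the transcript to a fixed length and expand both entropies bit by bit. Given the earlier bits, each bit is a function of its speaker's input. It therefore contributes zero to one of the two entropies and at most $\log2$ to the other. ∎
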